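# THE TRADE-OFF BETWEEN BUDGET AND STAGES IN ROBUST RANKING AND SELECTION UNDER STOCHASTIC DOMINANCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study robust Ranking and Selection when the probabilities of the input scenarios are known and the goal is the set of designs that are not dominated in the first-order stochastic sense. There are $r$ designs and $s$ scenarios. The unknown means lie in $[0,1]$, the outputs are independent and sub-Gaussian with known scale $\sigma\ge1$, and $\varepsilon\le1/8$ is an indifference-zone parameter. For every $K$, we determine the worst-case budget that a $K$-stage procedure needs to keep the probability of false selection at most $\delta\le1/10$. Up to logarithmic factors in $r$ and $1/\varepsilon$, it is

$$\frac{r\sigma^2}{\varepsilon^2}\,\ln\frac1\delta\,\left(1+\frac{\min\{s,1/\varepsilon\}}{\ln(1/\delta)}\right)^{1/(2^K-1)}.$$

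For $s\ge1/\varepsilon$ and fixed $\delta$, the exponent of $1/\varepsilon$ is therefore $3$ with one stage, $7/3$ with two and $15/7$ with three. With about $\log_2\log_2(1/\varepsilon)$ stages it is $2$, as for ordinary selection of the best, however many scenarios there are. No density or smoothness assumption is made.

## 1 INTRODUCTION

Ranking and Selection (R&S) asks how a simulation budget should be spent to compare finitely many designs. Its procedures sample in one stage (Bechhofer 1954), in two stages (Rinott 1978) or sequentially (Kim and Nelson 2001). Their allocations are often guided by approximations to the probability of false selection, $P(FS)$ (Chen et al. 2000; Glynn and Juneja 2004). Few stages are desirable because the replications within a stage can run in parallel. When designs are ranked by a single mean, using few stages costs at most a factor logarithmic in the number of designs in the worst case (Agarwal et al. 2017).

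Under input uncertainty, design $i$ has a mean $h_{ik}$ in each scenario $k$. Fan, Hong, and Zhang (2013) and Gao et al. (2016) select the design with the best worst case. Liu, Gao, and Lee (2017) observe that this serves only one attitude toward risk. They treat each scenario as an objective and seek the Pareto set, a problem whose asymptotically optimal allocations have since been studied by Applegate et al. (2020) and crepon, Garivier, and Koolen (2024). As future work, Liu, Gao, and Lee propose comparing designs by stochastic dominance when the scenario probabilities $p_k$ are known. The objectives are then indexed by decision-makers:

$$\arg\min_{i}\ \Big\{\sum_kp_k\,u(h_{ik}),\ \ \forall u\text{ nondecreasing}\Big\}.\tag{1}$$

The non-dominated designs of (1) form the efficient set for first-order stochastic dominance (Hadar and Russell 1969).

Tests for stochastic dominance, such as those of Arnold et al. (2026), observe the compared variables directly. In (1) those variables are conditional means, so the closest work is on nested simulation. For the probability that a conditional mean exceeds one threshold, the cost of accuracy $\varepsilon$ was reduced from $\varepsilon^{-3}$ (Gordy and Juneja 2010) to $\varepsilon^{-5/2}$ (Broadie, Du, and Moallemi 2011) and then to $\varepsilon^{-2}\ln^2(1/\varepsilon)$ (Giles and Haji-Ali 2019), all under density assumptions. Wang et al. (2022) compare uniform and sequential sampling for several functionals under regularity conditions. Nguyen (2026) studies adaptive minimax costs for convex penalties. These results concern one functional at a time, and they do not determine what a given number of stages can achieve.

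In this paper we find the minimax budget of (1) for every number of stages, up to logarithmic factors. We assume bounded means, independent sub-Gaussian outputs and an indifference zone. In contrast with classical R&S, each additional stage saves a power of $1/\varepsilon$ when the scenarios are numerous and the confidence level is fixed. The lower bound covers all allocation and selection rules. The matching procedure estimates, for each pair of designs, the largest loss that any decision-maker suffers by exchanging them, and this guarantee needs no indifference zone.

The procedure uses known tools. These are multilevel Monte Carlo (Giles 2008), its versions for distribution functions (Giles, Nagapetyan, and Ritter 2015) and piecewise linear functions of a mean (Bujok, Hambly, and Reisinger 2015), randomized levels (Rhee and Glynn 2015), and refinement near a threshold (Broadie, Du, and Moallemi 2011; Giles and Haji-Ali 2019). Stage schedules based on repeated squaring appear in Valiant (1975) and Perchet et al. (2016). The lower bound uses distributions that agree on all small sets of coordinates (Špalek 2008; Bogdanov et al. 2016) and a splitting device in the style of Nummelin (1978). Its main step shows that $K$ stages with a smaller budget are unlikely to locate several scenarios with almost the same mean.

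Section 2 formulates the problem. Section 3 states the two main theorems and constructs the procedure, and section 4 proves the lower bound. Section 5 compares the result with two neighboring problems, and section 6 concludes.

## 2 PROBLEM STATEMENT

There are $r\ge2$ designs and $s\ge1$ scenarios with known probabilities $p_k>0$. The means $h_{ik}\in[0,1]$ are unknown, and smaller values are better. Replications are independent, and those of a pair $(i,k)$ have a common distribution satisfying

$$E\exp(z(H-h_{ik}))\le\exp(\sigma^2z^2/2),\qquad\forall z\in\mathbb R,$$

where $\sigma\ge1$ is known. A *configuration* specifies these $rs$ distributions. Throughout, $0<\varepsilon\le1/8$, $0<\delta\le1/10$, and $\|\cdot\|$ is the $L^1$ norm on $[0,1]$.

Let $F_i(x)=\sum_kp_k\mathbb I(h_{ik}\le x)$. Let $\mathscr V$ be the set of nondecreasing 1-Lipschitz disutility functions on $[0,1]$, and put $U_i(u)=\sum_kp_ku(h_{ik})$. Since $U_i(u)=u(1)-\int_0^1u'F_i$, the largest loss from using design $i$ instead of design $j$ is

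$$d(i,j)\triangleq\sup_{u\in\mathscr V}\,[U_i(u)-U_j(u)]=\int_0^1(F_j(x)-F_i(x))_+\,dx.\tag{2}$$

This is the area by which dominance is violated, as used by Leshno and Levy (2002).

**Definition 1 (Efficient Set)** Design $i$ dominates design $j$ if $d(i,j)=0<d(j,i)$. The efficient set $S_e$ consists of the designs that are not dominated.

**Definition 2 (Indifference Zone)** A configuration is $\varepsilon$-separated if $d(i,j)\ge\varepsilon$ for all $j\in S_e$ and $i\ne j$.

Thus, for each efficient design and each rival, some decision-maker prefers the former by at least $\varepsilon$. For $s=1$ this is the classical requirement that the best mean lead by $\varepsilon$.

**Definition 3 ($K$-Stage Procedure)** In each of $K$ stages, the procedure chooses a number of replications for every pair $(i,k)$, using earlier outputs and a random seed, and then observes them. It finally returns a set $\hat S$. It has budget $N$ if it never uses more than $N$ replications. False selection is the event $\hat S\ne S_e$.

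## 3 NEAR-OPTIMAL ALLOCATION STRATEGY

### 3.1 Minimax Simulation Budget

Define

$$m=\min\{s,1/\varepsilon\},\qquad\gamma_K=\frac1{2^K-1},\qquad\Psi_K(\lambda)=\frac{r\sigma^2}{\varepsilon^2}\,\lambda\Big(1+\frac m\lambda\Big)^{\gamma_K}.$$

The constants $C_1,C_2,\dots$ and those hidden in $O(\cdot)$ are positive and universal.

**Theorem 1** For every $K\ge1$ and all scenario probabilities, there is a $K$-stage procedure with budget

$$C_1\ln^6(1/\varepsilon)\,\Psi_K(\ln(r/\delta))$$

that produces estimates $\hat d(i,j)$ with the following property. In every configuration, with probability at least $1-\delta$,

$$|\hat d(i,j)-d(i,j)|<\varepsilon/2,\qquad\forall i\ne j.\tag{3}$$

Hence $\hat S=\{j:\min_{i\ne j}\hat d(i,j)>\varepsilon/2\}$ has $P(FS)\le\delta$ in every $\varepsilon$-separated configuration.

**Theorem 2** Let $p_k=1/s$. Suppose that a $K$-stage procedure with budget $N$ has $P(FS)\le\delta$ in every $\varepsilon$-separated configuration whose outputs are normal with variance $\sigma^2$. Then

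$$N\ge\frac{\Psi_K(\ln(1/\delta))}{C_2\ln^9(2m)}.$$

Because $\Psi_K(\ln(r/\delta))\le(1+\ln r)\Psi_K(\ln(1/\delta))$, the bounds match up to logarithmic factors in $r$ and $1/\varepsilon$, uniformly in $K$, $s$, $\sigma$ and $\delta$. Table 1 shows the resulting orders. In its setting, $(1+o(1))\log_2\log_2(1/\varepsilon)$ stages are necessary and sufficient to come within a polylogarithmic factor of $\varepsilon^{-2}$.

Table 1: Minimax budget up to logarithmic factors, for $s\ge1/\varepsilon$ and fixed $r,\sigma,\delta$.

| Stages | 1 | 2 | 3 | $K$ |
|---|---|---|---|---|
| Budget | $\varepsilon^{-3}$ | $\varepsilon^{-7/3}$ | $\varepsilon^{-15/7}$ | $\varepsilon^{-2-1/(2^K-1)}$ |

The factor that depends on $K$ is at most $2$ once $\ln(1/\delta)\ge m$. A large deviation analysis, which lets $\delta\to0$ with everything else fixed, therefore does not show these polynomial differences.

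Guarantee (3) is also useful without separation. Set $\hat d(j,j)=0$, and take a smallest set $S'$ such that every $j$ has some $i\in S'$ with $\hat d(i,j)<\varepsilon/2$. Under (3) the set $S_e$ qualifies, so $|S'|\le|S_e|$. By (2), $S'$ contains an $\varepsilon$-optimal design for every $u\in\mathscr V$.

Both theorems extend to a continuum of scenarios, with $m=1/\varepsilon$. When $m=1/\varepsilon$, the proof of Theorem 1 uses the scenario distribution only by sampling from it. The proof of Theorem 2 needs only disjoint sets of scenarios with equal mass, which any atomless distribution provides.

### 3.2 A Virtual Estimator of the Distribution Functions

We first define estimators $\tilde F_i$ that may be too expensive to simulate in full. Section 3.3 evaluates (2) for them while simulating only part of their data.

Let $\lambda=\ln(r/\delta)$. Let $L$ be the least integer with $\tau\triangleq2^{-L}\le\varepsilon/128$, so that $L\ge10$, and put $\eta_\ell=2^{-\ell}$. We may assume $K\le L$, because $(1+m/\lambda)^{\gamma_L}\le2$. Define

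$$A=(1+m/\lambda)^{\gamma_K},\qquad q_t=A^{2^{K-t}-1},\quad0\le t\le K.$$

Then

$$q_K=1,\qquad q_{t-1}=Aq_t^2,\qquad(m+\lambda)/q_1^2=\lambda A.\tag{4}$$

If $s<1/\varepsilon$, stage 1 is a *pilot study*. Put $T=2\sigma^2(s+2\lambda)/(q_1\tau)^2$, and let $\bar H_{ik}$ be the mean of $\lceil Tp_k\rceil$ replications, clipped to $[0,1]$.

**Lemma 1** For each $i$, with probability at least $1-e^{-2\lambda}$,

$$\sum_kp_k|\bar H_{ik}-h_{ik}|\le q_1\tau.\tag{5}$$

*Proof.* Clipping only reduces the errors. Without it, the left side is the maximum of $2^s$ signed sums. Each is centered and sub-Gaussian with variance parameter $\sigma^2\sum_kp_k^2/\lceil Tp_k\rceil\le\sigma^2/T$. The failure probability is thus at most $2^se^{-s-2\lambda}$. ∎

By (4), the pilot study costs at most $r(T+s)=O(\Psi_K(\lambda))$. If $K=1$, then (5) puts the distribution function of the $\bar H_{ik}$ within $\tau$ of $F_i$, and substitution in (2) proves Theorem 1. From now on, we assume $K\ge2$ whenever $s<1/\varepsilon$.

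For $\rho<1$, a *$\rho$-estimate* of $h_{ik}$ is the mean of $\lceil3L\sigma^2/\rho^2\rceil$ fresh replications, clipped to $[0,1]$. For $\rho\ge1$ it is the constant $1$. It costs at most $4L\sigma^2/\rho^2$ replications. We call it *accurate* if its error is at most $\rho$. This fails with probability at most $2e^{-3L/2}\le\tau^2$.

An *item* of level $\ell\in\{1,\dots,L\}$ for design $i$ consists of:

- a scenario $k$ drawn from $p$;
- an $\eta_\ell$-estimate $Y$ and an $\eta_{\ell-1}$-estimate $Y'$ of $h_{ik}$;
- a $(q_t\eta_\ell)$-estimate $Z_t$ of $h_{ik}$ for each $1\le t<K$, except that $Z_1=\bar H_{ik}$ if there is a pilot study.

The item defines the functions $g^0(x)=\mathbb I(Y\le x)-\mathbb I(Y'\le x)$ and

$$g(x)=g^0(x)\,\mathbb I(|Y-Y'|\le3\eta_\ell)\prod_{t=1}^{K-1}\mathbb I(|Z_t-x|\le3q_t\eta_\ell).$$

We call the factors of the product *screens*. For every realization,

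$$\|g\|=\int_0^1g^2\le3\eta_\ell.\tag{6}$$

For each design and level, take $n_\ell=\lceil L(\eta_\ell+\lambda\eta_\ell^2)/\tau^2\rceil$ items, independent given the pilot study. Let $\tilde F_i$ be the sum over $\ell$ of the average of $g$ over the level-$\ell$ items of design $i$.

**Lemma 2** For each $i$, $\|\tilde F_i-F_i\|\le17\tau$ with probability at least $1-2e^{-2\lambda}$.

*Proof.* If there is a pilot study, condition on it and assume (5).

We first bound the bias. For $x<1$, the expectations of $g^0(x)$ telescope over the levels to the distribution function of a $\tau$-estimate at a random scenario. Its distance from $F_i$ is at most the mean absolute error of that estimate, which is at most $\tau+\tau^2\le2\tau$.

Suppose that $Y$ and $Y'$ are accurate. Then $|Y-Y'|\le3\eta_\ell$, and $g^0(x)\ne0$ implies $|x-h_{ik}|\le2\eta_\ell$. If also $|Z_t-h_{ik}|\le q_t\eta_\ell$ for all $t$, it follows that $g=g^0$.

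In all cases $\|g-g^0\|\le|Y-Y'|\le1$. Inaccurate fresh estimates therefore contribute at most $L(K+1)\tau^2\le\tau$ to the sum over levels of $E\|g-g^0\|$. With $e_k=|\bar H_{ik}-h_{ik}|$, errors of the pilot study contribute at most

$$\sum_kp_k\sum_{\ell:\,q_1\eta_\ell<e_k}3\eta_\ell\le\frac6{q_1}\sum_kp_ke_k\le6\tau.$$

Hence $\|E\tilde F_i-F_i\|\le9\tau$.

Next, the Cauchy–Schwarz inequality and (6) give

$$E\|\tilde F_i-E\tilde F_i\|\le\Big(\sum_\ell3\eta_\ell/n_\ell\Big)^{1/2}\le2\tau.$$

Changing one level-$\ell$ item changes $\|\tilde F_i-E\tilde F_i\|$ by at most $6\eta_\ell/n_\ell$. The squares of these bounds sum to $\sum_\ell36\eta_\ell^2/n_\ell\le36\tau^2/\lambda$. By McDiarmid's inequality, the norm exceeds its mean by more than $6\tau$ with probability at most $e^{-2\lambda}$. Adding the three terms and using Lemma 1 completes the proof. ∎

### 3.3 Allocation over the Stages

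Our target is now $\tilde d(i,j)=\int_0^1(\tilde F_j-\tilde F_i)_+$. We regard all estimates in all items as generated in advance, and pay only for those that are observed.

A *probe* of design $i$ at a threshold $x$ picks level $\ell$ with probability $\eta_\ell$, picks a uniformly random item of that level, and returns $W_i=g(x)/\eta_\ell$. With the remaining probability $\tau$ it returns $0$. Given all items, and for $x$ uniform on $[0,1]$, (6) yields

$$E[W_i\mid x]=\tilde F_i(x),\qquad EW_i^2\le3L.\tag{7}$$

Let $J$ be the least integer with $2^J\ge L^2/\tau^2$, so that $J+1\le3L$. A *run* consists of the following steps.

1. For each $a=0,\dots,J$, draw $2^{J-a}$ independent uniform thresholds. At each of them make $2^a$ independent probes of every design.
2. For each pair $(i,j)$ and each such threshold, let $\Delta_a$ be the average of the $2^a$ differences $W_j-W_i$. Let $\Delta'_a$ be the average of the first half of them, with $\Delta'_0=0$.
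3. For each pair, average $(\Delta_a)_+-(\Delta'_a)_+$ over the thresholds with index $a$, and output the sum of these averages over $a$.

A run makes at most $6rL^3/\tau^2$ probes. Its thresholds and its choices of items are drawn before any simulation.

The probes are evaluated as follows. Stage 1 observes $Z_1$ for all items, or $Y$ and $Y'$ if $K=1$. In stage $t\ge2$, each probe that has passed screens $1,\dots,t-1$ requests $Z_t$, or $Y$ and $Y'$ if $t=K$. A probe that fails a screen is known to equal $0$. The *charge* of a run is the total cost of its requests in stages $2,\dots,K$, even if other probes make the same requests.

**Lemma 3** Fix any realization of all items. For each pair, the output of a run differs from $\tilde d(i,j)$ by more than $18\tau$ with probability at most $1/8$. The expected charge of a run is at most $\Gamma\triangleq180KL^5r\sigma^2A/\tau^2$.

*Proof.* By (7), $E(W_j-W_i)^2\le12L$. The probes are independent given the threshold, so $E(\Delta_a-\Delta'_a)^2\le12L2^{-a}$ for all $a$. The positive part is 1-Lipschitz, and hence the output has variance at most $(J+1)12L2^{-J}\le36\tau^2$.

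The mean of the output telescopes to $E(\Delta_J)_+$. Its squared distance from $\tilde d(i,j)$ is at most $E\,\mathrm{Var}(\Delta_J\mid x)\le12L2^{-J}\le2\tau^2$. Markov's inequality gives the first claim, since $38/18^2<1/8$.

A probe of a given level-$\ell$ item makes a request in stage $t\ge2$ only if $|Z_{t-1}-x|\le3q_{t-1}\eta_\ell$. Since $x$ is uniform, this has probability at most $6q_{t-1}\eta_\ell$, whatever the configuration. The request costs at most $5L\sigma^2/(q_t\eta_\ell)^2$. By (4), the expected charge of one probe is at most

$$\sum_{t=2}^K\sum_{\ell=1}^L\eta_\ell\cdot6q_{t-1}\eta_\ell\cdot\frac{5L\sigma^2}{q_t^2\eta_\ell^2}\le30KL^2\sigma^2A.$$

Multiplying by the number of probes gives $\Gamma$. ∎

*Proof of Theorem 1.* Let $R$ be the least odd integer with $R\ge24\lambda$. Perform $R$ independent runs in parallel on the same items. Abandon a run, with all outputs $0$, before any stage that would take its charge above $8\Gamma$. Let $\hat d(i,j)$ be the median of the $R$ outputs.

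Given the items, the runs are independent. By Lemma 3 and Markov's inequality, each is completed and is within $18\tau$ of $\tilde d(i,j)$ with probability at least $3/4$. By Hoeffding's inequality, $|\hat d(i,j)-\tilde d(i,j)|>18\tau$ has probability at most $e^{-R/8}\le e^{-3\lambda}$. Together with Lemma 2, this shows that all errors are at most $18\tau+34\tau<\varepsilon/2$, except with probability at most $2re^{-2\lambda}+r^2e^{-3\lambda}\le\delta$.

Stages $2,\dots,K$ cost at most $8\Gamma R=O(L^6\Psi_K(\lambda))$. The cost of a pilot study was bounded above. Without one we have $1/\tau\le256m$, and by (4) stage 1 costs at most

$$r\sum_\ell n_\ell\frac{5L\sigma^2}{q_1^2\eta_\ell^2}\le\frac{10rL^2\sigma^2}{\tau^2q_1^2}\Big(\frac2\tau+L\lambda\Big)=O(L^3\Psi_K(\lambda)).$$

Finally, $\min_{i\ne j}d(i,j)$ is $0$ for a dominated design $j$, and is at least $\varepsilon$ for an efficient design in an $\varepsilon$-separated configuration. In such a configuration (3) implies $\hat S=S_e$. ∎

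## 4 LOWER BOUND ON THE SIMULATION BUDGET

Fix a procedure as in Theorem 2, and put $\Lambda=\ln(1/\delta)$. We begin with the usual two-point bound.

Let all means of design 1 equal $\varepsilon$ and all other means equal $2\varepsilon$. Some design $j\ge2$ receives at most $N/(r-1)$ replications in expectation. Changing its means to $0$ changes the efficient set, and both configurations are $\varepsilon$-separated. The Kullback–Leibler divergence between the two laws of the data is at most $2\varepsilon^2N/(\sigma^2(r-1))$. The Bretagnolle–Huber inequality gives $2\delta\ge\frac12e^{-\mathrm{KL}}$, so

$$N\ge\frac{(r-1)\sigma^2}{2\varepsilon^2}\ln\frac1{4\delta}\ge\frac{r\sigma^2\Lambda}{12\varepsilon^2}.\tag{8}$$

Let $G$ be the largest integer with $2^{-G-2}>\delta$. Then $G\ge1$ and $\Lambda/3\le G\le2\Lambda$. In this section we redefine $A$ and $q_t$ as integers:

$$D=\lceil\log_2(16m)\rceil,\qquad A=\Big\lfloor\Big(\frac m{64D^{5/2}G}\Big)^{\gamma_K}\Big\rfloor,\qquad q_t=A^{2^{K-t}-1}.$$

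We have $4\le D=O(\ln(2m))$ and

$$(1+m/\Lambda)^{\gamma_K}\le1+(2m/G)^{\gamma_K}\le129D^{5/2}(A+1).\tag{9}$$

If $A<48\sqrt D$, then (8) and (9) prove Theorem 2. Assume from now on that $A\ge48\sqrt D$, and put

$$M=q_0,\qquad n=D^2,\qquad w=16D^{5/2}\varepsilon.$$

The definitions imply

$$GMn\le s/2,\qquad2wGM\le1/2,\qquad48\sqrt D\le M\le2^D/16,\qquad K\le\log_2D.\tag{10}$$

The last inequality follows from $2^{2^K-1}\le M$.

### 4.1 Random Configuration

The next lemma is a form of the dual polynomial for the OR function (Špalek 2008; Bogdanov et al. 2016).

**Lemma 4** There are distributions $\pi_0,\pi_1$ on $\{0,1\}^n$ that agree on every set of fewer than $D$ coordinates and satisfy $\pi_0(\mathbf 0)=0$ and $\pi_1(\mathbf 0)\ge D^{-1/2}$.

*Proof.* Let $X+D$ be binomial with parameters $2D$ and $1/2$, and put ones in a uniformly random set of $X^2\le n$ coordinates. Let $\pi_0$ and $\pi_1$ be the conditional laws given that $X$ is odd and even, respectively. Each parity has probability $1/2$. Thus $\pi_0(\mathbf 0)=0$ and $\pi_1(\mathbf 0)=2\binom{2D}D4^{-D}\ge D^{-1/2}$.

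Given $X$, the probability of a fixed pattern on $a<D$ coordinates is a polynomial $f(X)$ of degree at most $2a<2D$. The quantity $E[(-1)^Xf(X)]$ is a multiple of a finite difference of $f$ of order $2D$, so it vanishes. The pattern therefore has the same probability under both parities. ∎

Form $GMn$ disjoint *bundles* of $\lfloor s/(2GMn)\rfloor$ scenarios each. They have a common mass $\omega\ge1/(4GMn)$. The remaining scenarios have mass at least $1/2$. On these, design 1 has mean $0$ and all other designs have mean $1/4$.

Next take *cells* $c=0,\dots,GM-1$, each with $n$ *slots*. Divide the cells into $G$ *groups* of $M$ consecutive cells, and assign $Mn$ bundles to each group. For each group, a design has a bijection from the group's bundles to its slots, and a bit in every slot. If a bundle occupies a slot with bit $b$ in cell $c$, then the design's mean in all scenarios of that bundle is

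$$\tfrac12+w(2c+b).$$

By (10), this lies in $[1/2,1]$.

Design 1 has fixed bijections and fixed bits, with exactly one bit equal to $1$ in each cell. A *unit* is a pair $(j,g)$ of a design $j\ge2$ and a group $g$. Under the prior $P_0$, each unit has a uniformly random bijection and each of its cells has bits drawn from $\pi_0$, all independently. For $j\ge2$ and a set $B$ of groups, the prior $P_{j,B}$ is the same except that the cells of the units $(j,g)$, $g\in B$, use $\pi_1$. We use the same symbols for the joint laws of the configuration and the data.

**Lemma 5** We have $P_0(\hat S=\{1\})\ge1-\delta$. If $|B|\ge G/2$, then $P_{j,B}(\hat S=\{1\})<2^{-G-1}$.

*Proof.* Let $i\ge2$, and let $b_c$ be the number of ones of design $i$ in cell $c$. The function $F_i-F_1$ is at most $-1/2$ on $[0,1/4)$. It equals $\omega(1-b_c)$ on $[\frac12+2wc,\frac12+2wc+w)$, and it vanishes elsewhere. Hence $d(i,1)\ge1/8\ge\varepsilon$, and $d(1,i)$ is $\omega w$ times the number of cells with $b_c=0$.

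Under $P_0$ there are no such cells. The configuration is then $\varepsilon$-separated with $S_e=\{1\}$, which proves the first claim.

Under $P_{j,B}$, the number of such cells of design $j$ is binomial with mean at least $GM/(2\sqrt D)$. By the Chernoff bound and (10), it is at least $GM/(4\sqrt D)$, except with probability at most

$$e^{-GM/(16\sqrt D)}\le e^{-3G}\le2^{-G-2}.$$

Outside this exceptional event, $d(1,j)\ge w/(16n\sqrt D)=\varepsilon$. Every $i\notin\{1,j\}$ has $F_i\le F_1$, so $d(i,j)\ge\varepsilon$ as well. The configuration is then $\varepsilon$-separated with $S_e=\{1,j\}$. Therefore $P_{j,B}(\hat S=\{1\})\le\delta+2^{-G-2}<2^{-G-1}$. ∎

### 4.2 Information Gained in Each Stage

We now generate the normal outputs from a sequence of exact disclosures about the bijections and the bits. Put

$$\beta=\frac1{12KD},\qquad\theta_t=\frac{\beta^2\sigma^2}{w^2q_t^2},\qquad N_0=\frac{\beta^3nA\sigma^2}{2w^2}.$$

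Divide each group into *$t$-blocks* of $q_t$ consecutive cells. These partitions are nested, the $0$-block is the whole group, and the $K$-blocks are the cells. The possible means in a $t$-block lie in an interval of length $2wq_t$.

**Lemma 6** For each such interval $I$ and each integer $1\le\nu\le\theta_t$, there are probability distributions $Q$ and $Q_x$, $x\in I$, on $\mathbb R^\nu$ such that

$$\mathcal N(x,\sigma^2)^{\otimes\nu}=(1-\beta)Q+\beta Q_x,\qquad\forall x\in I.$$

*Proof.* The density on the left is log-concave in $x$. It is therefore at least the minimum of the two densities at the endpoints of $I$. This minimum has integral $2\Phi(-wq_t\sqrt\nu/\sigma)\ge2\Phi(-\beta)\ge1-\beta$, where $\Phi$ is the standard normal distribution function. Normalize it to obtain $Q$, and define $Q_x$ by the identity. ∎

Initially every unit is *intact*, and all its bundles and slots are *closed*. In stage $t$, a bundle of a unit is *heavy* if the procedure requests more than $\theta_t$ replications from it in that stage, and *light* otherwise. After the requests are made, each intact unit is treated as follows.

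1. If more than $N_0$ replications are requested from the unit in this stage, it becomes *exposed by overspending*.
2. Otherwise, toss an independent coin with probability $\beta$ of heads for each closed light bundle. *Open* every closed bundle that is heavy or shows heads, and disclose its slot, which also becomes open. If some cell now has at least $D$ open slots, the unit becomes *exposed by collision*.
3. If the unit is still intact, disclose the bits of its open slots and the $t$-block of every one of its bundles. If it is exposed, disclose its bijection and all its bits.

The outputs of stage $t$ are then generated independently. A bundle whose coin was tossed in this stage uses $Q$ after tails and $Q_x$ after heads, where $x$ is its mean and Lemma 6 is applied to its $t$-block. All other outputs are drawn from their normal distributions.

Given the configuration and the past, averaging over the coins yields exactly the required normal outputs. The procedure, which sees only the outputs, thus behaves as in the original problem.

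The *record* lists the seed, requests, coins, disclosures and outputs in order. Each entry is of one of two kinds. A disclosure is a finitely valued function of the configuration, and the preceding record determines which function it is. Every other entry is drawn from a distribution determined by the preceding record. This holds for the outputs because $Q$ depends only on $\nu$ and a disclosed block, while every other output has a mean that is already known.

Consider the measure on records that uses counting measure for the disclosures and these distributions for the other entries. Given the configuration, the density of a record with respect to this measure is the indicator that the configuration agrees with all its disclosures. We obtain the following property.

**(R)** Under any of our priors, the density of a complete or partial record is the prior probability of agreeing with its disclosures. The posterior is the prior conditioned on this agreement.

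**Lemma 7** The laws of the record under $P_0$ and $P_{j,B}$ coincide on the event that all units $(j,g)$, $g\in B$, are intact at the end.

*Proof.* For a fixed record, the probability in (R) factors over the bijections and the cells. The two priors differ only in the cells of these units. In each such cell, the record specifies fewer than $D$ bits. By Lemma 4, the corresponding factors are equal. ∎

**Lemma 8** Under $P_0$, each unit is exposed by collision with probability at most $1/16$.

*Proof.* Fix the unit and one of its cells. Condition on the record up to the requests of stage $t$, and suppose that the unit reaches step 2 in this stage. Let $\mathcal T$ be a set of at most $D$ closed slots of the cell. We claim that all of them are opened in this stage with probability at most $(2\beta)^{|\mathcal T|}$.

So far, the disclosures about the bijection are the slots of the open bundles and the $(t-1)$-block of every bundle. By (R), in the $(t-1)$-block containing the cell, the closed bundles are matched to the closed slots uniformly at random. There are at least $q_{t-1}(n-D)$ of them, because the unit is intact. Since $q_{t-1}=Aq_t^2$, the number of heavy bundles is at most

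$$N_0/\theta_t=\beta nq_{t-1}/2.$$

Examine the slots of $\mathcal T$ one at a time. Given the bundles and coins of the earlier ones, the next slot is occupied by a uniform choice among at least $q_{t-1}(n-D)-D\ge nq_{t-1}/2$ bundles. That bundle is heavy with probability at most $\beta$. If it is light, its coin shows heads with probability $\beta$. This proves the claim.

A collision determines a cell, $D$ of its slots, and the stage in which each of them was opened. There are at most $M\binom nDK^D$ such choices. Applying the claim stage by stage, each choice occurs with probability at most $(2\beta)^D$. Since $\binom nD\le(eD)^D$, the probability of a collision is at most

$$M(2eKD\beta)^D=M(e/6)^D\le M2^{-D}\le1/16.\qquad∎$$

### 4.3 Probability of False Selection

*Proof of Theorem 2.* Suppose that $N\le(r-1)GN_0/16$. Under $P_0$, some design $j\ge2$ receives at most $GN_0/16$ replications in expectation. The expected number of its units exposed by overspending is then at most $G/16$. By Lemma 8, the same bound holds for collisions. By Markov's inequality, more than $G/2$ of its units remain intact with probability at least $3/4$.

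By Lemma 5, this event and $\hat S=\{1\}$ occur together with probability at least $1/2$. There are only $2^G$ sets of groups, so some $B$ with $|B|>G/2$ satisfies

$$P_0\big(\hat S=\{1\},\text{ and }(j,g)\text{ remains intact for all }g\in B\big)\ge2^{-G-1}.$$

By Lemma 7, this event has the same probability under $P_{j,B}$, which contradicts Lemma 5. Therefore

$$N>\frac{(r-1)GN_0}{16}\ge\frac{r\sigma^2\Lambda A}{C_3K^3D^6\varepsilon^2}.$$

By (9), $A\ge(1+m/\Lambda)^{\gamma_K}/(258D^{5/2})$. By (10), $K^3=O(\sqrt D)$. Hence $N\ge\Psi_K(\Lambda)/(C_4D^9)$, as required. ∎

## 5 COMPARISON WITH NEIGHBORING PROBLEMS

Two standard arguments help to place the result.

### 5.1 Estimating the Distributions

One could estimate each $F_i$ and substitute the estimates in (2). Adaptivity does not make this approach efficient.

**Proposition 1** Let $p_k=1/s$, let the outputs be normal with variance $\sigma^2$, and let $m\ge512$. Any sequential procedure that returns $\hat F_1$ with $P(\|\hat F_1-F_1\|\le\varepsilon)\ge9/10$ for all means has budget $N\ge m\sigma^2/(C_5\varepsilon^2)$.

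*Proof.* Take $M=\lfloor m/32\rfloor$ bundles of equal mass at least $1/(2M)$. For $z\in\{0,1\}^M$, give bundle $c=0,\dots,M-1$ the mean $32\varepsilon(c+z_c)$ under design 1, and set all other means to $0$. By the Varshamov–Gilbert bound, there are at least $e^{M/8}$ vectors $z$ at pairwise Hamming distance at least $M/4$. Their distribution functions are at least $4\varepsilon$ apart, so $\hat F_1$ identifies $z$ with probability at least $9/10$. The pairwise divergences of the data are at most $512N\varepsilon^2/\sigma^2$. Fano's inequality gives $0.9M/8\le512N\varepsilon^2/\sigma^2+\ln2$, and $M\ge16$ completes the proof. ∎

In the setting of Table 1, two stages thus find the efficient set with polynomially fewer replications than any procedure needs to estimate even one $F_i$ to accuracy $\varepsilon$.

### 5.2 Risk-Averse Decision-Makers

Restricting (2) to convex $u$ corresponds to second-order dominance. Then $u'$ is a mixture of indicators of intervals $[y,1]$, and the loss becomes $d_2(i,j)=\max_{y\in[0,1]}\int_y^1(F_j-F_i)$.

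**Proposition 2** One stage with budget $O(r\sigma^2\varepsilon^{-2}\ln^4(1/\varepsilon)\ln(r/\delta))$ suffices to estimate all $d_2(i,j)$ with error less than $\varepsilon/2$, with probability at least $1-\delta$.

*Proof.* Use the items of section 3.2 without screens or a pilot study. Take $n_\ell=\lceil L\lambda'\eta_\ell^2/\tau^2\rceil$, where $\lambda'=\ln(r/(\delta\tau))$, and simulate all items. This costs $O(rL^3\lambda'\sigma^2/\tau^2)$. As in Lemma 2, $\int_y^1\tilde F_i$ has bias at most $3\tau$. By (6) and Hoeffding's inequality, it deviates from its mean by more than $6\tau$ with probability at most $2e^{-2\lambda'}$. Take a union bound over $i$ and $y\in\{0,\tau,\dots,1\}$. Since $\int_y^1(F_j-F_i)$ is 1-Lipschitz in $y$, maximizing the estimates over this grid gives errors of at most $19\tau<\varepsilon/2$. ∎

The polynomial value of stages therefore disappears when all decision-makers are risk-averse.

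## 6 CONCLUSIONS

We have determined, up to logarithmic factors, the minimax budget of robust R&S under first-order stochastic dominance, for bounded means, independent sub-Gaussian outputs and an indifference zone. The bounds stop growing with the number of scenarios at $s=1/\varepsilon$. With many scenarios and fixed confidence, a $K$-stage procedure pays a factor of about $\varepsilon^{-1/(2^K-1)}$ over ordinary selection of the best. A doubly logarithmic number of stages reduces this to a polylogarithmic factor.

The logarithmic factors of the two bounds do not match, and the constants of the procedure have not been tuned for practical use. The results concern the worst case. Bounds for individual configurations, and the effect of common random numbers across scenarios, remain open.
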